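# The Finite-Length Property without the Kurdyka-Łojasiewicz Assumption for Composite Nonconvex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Last-iterate theory for composite nonconvex minimization rests on the finite-length property $\sum_t\|x^{t+1}-x^t\|<\infty$, which is normally derived from the Kurdyka-Łojasiewicz (KL) assumption. This paper determines which algorithms can keep the property when that assumption is removed. In dimension $n\le2$, a deterministic method has it on every problem with bounded domain. For $n\ge3$, no deterministic algorithm has it, whatever its cost and however many derivatives it uses. Neither does any randomized algorithm that evaluates the objective only along its own trajectory. Both obstructions occur for $C^\infty$ objectives whose critical points are all global minimizers. Randomization combined with evaluations off the trajectory is sufficient: we give a Lipschitz-free proximal gradient method that converges almost surely to a global minimizer along a path of finite expected length. With a known smoothness constant and a domain of radius $R$, this length is $\mathcal O(nR)$, and we prove a matching $\Omega(nR)$ lower bound. The randomized iterates have finite $p$-variation for every $p>0$, whereas the best exponent for deterministic algorithms in dimension $n\geq 3$ is exactly $n-1$.

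## 1 Introduction

The object of this paper is the composite problem

$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+h(x),\qquad f(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x).\tag{1}$$

Here $f$ has a Lipschitz gradient, and $h$ is proper and lower semicontinuous with bounded domain. Neither function needs to be convex.

Our starting point is the work [AEPG], which gives two kinds of guarantees for an adaptive extrapolated proximal gradient method on Problem (1). Its complexity bounds cover the whole class. Its last-iterate results pass through a finite-length theorem (Theorem 4.7 there), which needs the KL assumption. We ask whether this restriction belongs to the method or to the problem: *can any algorithm reach a critical point along a path of finite length on every instance of Problem (1)?*

**Finite Length under Geometric Assumptions.** The KL inequality turns sufficient decrease into summable steps (Absil et al., 2005; Attouch et al., 2013; Bolte et al., 2014). Convexity can replace it, in which case the length of gradient descent is at most $2^{\mathcal O(n\log n)}$ times the initial distance to the solution set (Gupta et al., 2021).

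**Counterexamples for Particular Methods.** Smooth gradient flows can fail to converge (Absil et al., 2005). Bolte & Pauwels (2022) give counterexamples for several descent schemes, and Besançon & Le (2026) treat AdaGrad and constant-step gradient descent. Each example defeats a prescribed update rule and leaves open whether a better rule exists.

**Search Methods in Fixed Dimension.** Grid search and trapping find an $\epsilon$-stationary point for a prescribed $\epsilon$ (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023), and covering methods approximate the global minimum (Piyavskii, 1972). These results count oracle calls. They do not control how far the answer moves as $\epsilon\to0$.

**Online Algorithms with Movement Costs.** Nested convex sets can be followed deterministically with bounded movement (Bubeck et al., 2020). On finite metric spaces, randomization reduces movement (Borodin et al., 1992), and entropic weights on trees are a standard tool (Coester & Lee, 2019). Our randomized method draws on this literature. It combines nested-logit probabilities (McFadden, 1978) with lazy resampling in the spirit of Geulen et al. (2010).

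Table 1: Worst-case length of the iterates on a domain of radius $R$, with known smoothness constant. Lengths of randomized methods are in expectation.

| Method | Extra assumption | Dimension | Length |
|---|---|---|---|
| Attouch et al. (2013), [AEPG] | KL, stepsize conditions | any | finite |
| Gradient descent (Gupta et al., 2021) | convex, $h=0$ | any | $2^{\mathcal O(n\log n)}R$ |
| Sweep-PG [Theorem 3.4] | none | $n\le2$ | $\mathcal O(R)$ |
| Any deterministic algorithm [Theorem 4.2] | none | $n\ge3$ | infinite |
| Any on-trajectory algorithm [Theorem 4.3] | none | $n\ge3$ | infinite |
| Tree-PG [Theorem 3.2] | none | any | $\mathcal O(nR)$ |
| Any randomized algorithm [Theorem 4.5] | none | any | $\Omega(nR)$ |

**Existing Challenges.** (i) The approximate solutions form a shrinking nonconvex set, and any part of it may disappear at a finer accuracy. A method must control its movement at infinitely many scales at once. (ii) An algorithm may wait arbitrarily long before moving, and may stay forever at any exact critical point it finds. A hard instance must therefore evade every query without creating a single saddle point or spurious local minimum.

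**Contributions.** (***i***) We introduce Tree-PG, a Lipschitz-free randomized method with finite expected length on every instance of Problem (1) (Section 3.1). (***ii***) We introduce Sweep-PG, a deterministic method with finite $(n-1)$-variation, and hence finite length in the plane (Section 3.2). (***iii***) For $n\ge3$, we prove that randomization and off-trajectory evaluations are each necessary, and that the exponent $n-1$ is optimal if either is missing (Section 4.1). (***iv***) We prove that the optimal expected length is $\Theta(nR)$ (Section 4.2). To our knowledge, these are the first algorithm-independent results on the finite-length property.

**Notations.** We write $\mathbb B$ for the closed unit ball, $X^\delta$ for the open $\delta$-neighborhood of a set $X$, and $F^\star\triangleq\min F$. A point $x$ is critical if $0\in\partial F(x)$, where $\partial$ is the limiting subdifferential. For a sequence $x=(x^t)$ and $p>0$, let

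$$\operatorname{Var}_p(x)\triangleq\sup_{t_0<\dots<t_K}\sum_{i=1}^K\|x^{t_i}-x^{t_{i-1}}\|^p.$$

For $p\le1$ this equals $\sum_t\|x^{t+1}-x^t\|^p$, so $\operatorname{Var}_1$ is the length.

## 2 The Proposed Algorithms

Both methods use only the following two assumptions.

**Assumption 2.1.** *The function $h$ is proper and lower semicontinuous, and $\operatorname{dom}h\subseteq R\mathbb B$ for a known $R$. Its values and a fixed selection of its proximal operator are available.*

**Assumption 2.2.** *The gradient $\nabla f$ is $L$-Lipschitz. A query at $z$ returns $f(z)$ and $\nabla f(z)$.*

For $\Lambda>0$, define

$$m_z(x)\triangleq f(z)+\langle\nabla f(z),x-z\rangle+\Lambda\|x-z\|^2+h(x),\quad Tz\in\arg\min m_z,\quad\varphi(z)\triangleq m_z(Tz).$$

Thus $T$ is a proximal gradient step, and $\varphi$ is the forward-backward envelope (Themelis et al., 2018). Both depend on $\Lambda$.

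**The randomized method.** Let $r_k\triangleq2^{-k}R$ and $Z_0\triangleq\{0\}$. For $k\ge1$, let $Z_k$ be a maximal $r_k$-separated subset of $R\mathbb B$. We regard $Z_k$ as level $k$ of a tree, in which the parent of a node is a nearest point of $Z_{k-1}$. By volume comparison, $|Z_k|\le(2^{k+1}+1)^n$, and each node has at most $b\triangleq5^n$ children.

The *survivors* are $S_0(\Lambda)\triangleq Z_0$ and

$$S_k(\Lambda)\triangleq\Big\{z\in Z_k:\ \operatorname{parent}(z)\in S_{k-1}(\Lambda),\ \ \varphi(z)\le\min_{Z_k}\varphi+6\Lambda r_k^2,\ \ \|Tz-z\|\le4r_k\Big\}.$$

In round $k$, let $u_k$ be the indicator of $S_k(\Lambda)$ on $Z_k$. With $q_j\triangleq j(j+1)$, extend it to $z\in Z_{j-1}$ for $j=k,\dots,1$, and define transition probabilities to the children $z'$ of $z$:

$$u_k(z)\triangleq\Big(\frac1b\sum_{z'}u_k(z')^{q_j}\Big)^{1/q_j},\qquad\pi_k(z'|z)\triangleq\frac{u_k(z')^{q_j}}{b\,u_k(z)^{q_j}}\quad\text{if }u_k(z)>0.\tag{2}$$

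---

**Algorithm 1** Tree-PG

Choose any $\Lambda=\Lambda_0>0$. Set $x^0=0$ and start with the path $(z_0)=(0)$. For $k=1,2,\dots$:

1. While $S_k(\Lambda)=\emptyset$, double $\Lambda$. Then compute $\pi_k$ from (2).
2. If $\Lambda$ has changed, cut the path back to $(z_0)$ and go to step 4.
3. For $j=1,\dots,k-1$, retain $z_j$ with probability $\min\{1,\pi_k(z_j|z_{j-1})/\pi_{k-1}(z_j|z_{j-1})\}$. At the first failure, called a *switch at level $j$*, discard $z_j,\dots,z_{k-1}$, draw a new $z_j$ with probabilities proportional to $(\pi_k(\cdot|z_{j-1})-\pi_{k-1}(\cdot|z_{j-1}))_+$, and go to step 4.
4. Extend the path to level $k$ by sampling from $\pi_k$. Set $x^k=Tz_k$.

---

**The deterministic method.** Let $n\ge2$, $\Lambda=L$ and $G\triangleq27\sqrt nLR$. As in the cut-and-flow method of Bubeck & Mikulincer (2020), we keep a box $B$ and a pivot $\bar z$ that lies lower than its boundary. The new element is to inspect each cut in a single sweep, which is allowed to last forever. By Lemma A.1(d), there is a constant $C_n$ such that each axis-parallel cross-section $\Gamma$ of $B$ is the image of a curve $\gamma:[0,1]\to\Gamma$ with

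$$\|\gamma(s)-\gamma(s')\|\le C_n\operatorname{diam}(B)\,|s-s'|^{1/(n-1)}.\tag{3}$$

---

**Algorithm 2** Sweep-PG

Set $x^0=\bar z=0$, $c=\varphi(0)$ and $B=[-3R,3R]^n$.

1. Let $\Gamma$ bisect a longest side of $B$. Take $\gamma$ as in (3), and set $s=0$.
2. The next iterate is $z=\gamma(s)$. If $Tz=z$, remain there forever.
3. Let $c'=\varphi(z)-\frac L2\|Tz-z\|^2$. If $Tz\in B$ and $c'<c$, set $(\bar z,c)=(Tz,c')$.
4. Increase $s$ by $\big((\varphi(z)-c)/(2GC_n\operatorname{diam}B)\big)^{n-1}$.
5. If $s<1$, go to step 2. Otherwise replace $B$ by the half containing $\bar z$, and go to step 1.

---

**Remark 2.3.** *(i) Tree-PG does not use $L$. It evaluates $f$ at many points that never become iterates. (ii) Sweep-PG evaluates $f$ only at its iterates, which need not lie in $\operatorname{dom}h$. (iii) Both methods use function values and search exhaustively, at a cost exponential in $n$. They identify what is achievable and are not substitutes for AEPG on large problems.*

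## 3 Iteration Complexity and Finite Length

### 3.1 Analysis for Tree-PG

The proof uses the root weight $u_k(0)$ as a potential. Since $\sum_j1/q_j=1$, this weight stays in $[1/b,1]$, however deep the tree becomes. Its decrease pays for the switches at every level. Let

$$\nu\triangleq1+\lceil\log_2\max\{1,L/\Lambda_0\}\rceil,\qquad\bar\Lambda\triangleq\max\{\Lambda_0,2L\}.$$

**Lemma 3.1.** *(Proof in Appendix B.1, **Number of Switches**).* **(a)** The parameter $\Lambda$ takes at most $\nu$ values and never exceeds $\bar\Lambda$. **(b)** For every $j\ge1$, the expected number of switches at level $j$ over the entire run is at most $\nu q_j\ln b$.

**Theorem 3.2.** *(Proof in Appendix B.2, **Finite-Length Property without KL**).* Under Assumptions 2.1 and 2.2, Tree-PG has the following properties.

**(a)** Every realization satisfies $F(x^k)-F^\star\le12\bar\Lambda r_k^2$ and $\operatorname{dist}(0,\partial F(x^k))\le10\bar\Lambda r_k$ for $k\ge1$. In particular, for $\epsilon\le\bar\Lambda R^2$, an objective gap of $\epsilon$ costs $(C\bar\Lambda R^2/\epsilon)^{n/2}$ queries, where $C$ is an absolute constant.

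**(b)** The expected length satisfies
$$\mathbb E\sum_{k\ge0}\|x^{k+1}-x^k\|\le120\,\nu nR.$$
Moreover, $\mathbb E\operatorname{Var}_p(x)<\infty$ for every $p>0$.

**(c)** Almost surely, $x^k$ converges to a global minimizer of $F$.

**Remark 3.3.** *(i) If $\Lambda_0\ge L$, then $\nu=1$, and the length bound depends only on $n$ and $R$. (ii) The exponent $n/2$ in (a) is optimal for global minimization of smooth functions (Nemirovski & Yudin, 1983). For that task, finite length therefore leaves the complexity exponent unchanged.*

### 3.2 Analysis for Sweep-PG

A sweep that ends certifies that the box can be halved. A sweep that never ends converges to a critical point on the cut.

**Theorem 3.4.** *(Proof in Appendix B.3, **Deterministic Upper Bound**).* Let $n\ge2$. Under Assumptions 2.1 and 2.2, the iterates of Sweep-PG converge to a critical point, and $\operatorname{Var}_{n-1}(x)\le C_n'R^{n-1}$, where $C_n'$ depends only on $n$.

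For $n=2$ this is finite length. The case $n=1$ follows by adding a coordinate constrained to be zero.

## 4 Lower Bounds

We now allow arbitrary algorithms. At time $t\ge1$, an algorithm chooses a query $y^t\in\mathbb R^n$, receives the value and *all* derivatives of $f$ there, and announces an iterate $x^t\in\mathbb R^n$. Its choices are measurable functions of earlier answers and a random seed, and $x^0=0$. It knows $h$ completely. Queries and iterates may repeat. An algorithm is *on-trajectory* if $x^t=y^t$ for all $t\geq 1$.

**Definition 4.1.** *Let $h$ be the indicator function of $\mathbb B$. The class $\mathcal C_n(L)$ consists of all $f\in C^\infty(\mathbb R^n)$ with $L$-Lipschitz gradient such that every critical point of $f+h$ is a global minimizer. An algorithm* solves *$\mathcal C_n(L)$ if, for each such $f$, its iterates converge almost surely to a critical point.*

No convergence rate is required. Taking all $f_i=f$ and rescaling extends the results below to any $N$, $L$ and $R$.

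### 4.1 Analysis for Deterministic and On-Trajectory Algorithms

For deterministic algorithms, we confine the critical points to a thin tube around a long arc in a fine grid. Whenever the iterate approaches the arc, we shorten the arc so that it avoids the iterate. Order $M^{n-1}$ deletions are needed to break up a grid with $M$ points per side, and each shortening forces a move of order $1/M$.

**Theorem 4.2.** *(Proof in Appendix C.2, **Randomization Is Necessary**).* Let $n\ge3$. For every deterministic algorithm that solves $\mathcal C_n(1)$, there is $f\in\mathcal C_n(1)$ with a unique critical point such that $\operatorname{Var}_p(x)=\infty$ for all $0<p<n-1$. In particular, the iterates have infinite length.

The next proof uses a hidden random path, an idea from lower bounds for local search (Aldous, 1983; Aaronson, 2006). Here the budget is distance traveled, and the number of queries is unlimited.

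**Theorem 4.3.** *(Proof in Appendix C.3, **Off-Trajectory Queries Are Necessary**).* Let $n\ge3$. For every randomized algorithm, there is $f\in\mathcal C_n(1)$ with a unique critical point $x^\star$ such that, almost surely, either $y^t\not\to x^\star$ or $\operatorname{Var}_p(y)=\infty$ for all $0<p<n-1$.

**Remark 4.4.** *(i) Sweep-PG is deterministic and on-trajectory, so the exponent $n-1$ is sharp in both theorems. (ii) Theorem 4.3 also covers methods with $\sum_t\|y^t-x^t\|\le C\operatorname{Var}_1(x)$. These include all methods that query at $x^t+\sigma^t(x^t-x^{t-1})$ with bounded $\sigma^t$, such as AEPG and AEPG-SPIDER. No change of stepsize rule, metric or gradient estimator can give such methods finite length on the whole class.*

### 4.2 Analysis for Randomized Algorithms

**Theorem 4.5.** *(Proof in Appendix C.4, **Optimality of the Length Bound**).*

**(a)** Let $n\ge1$. Every randomized algorithm that solves $\mathcal C_n(1)$ has $\mathbb E\operatorname{Var}_1(x)\ge10^{-4}n$ on some $f\in\mathcal C_n(1)$.

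**(b)** Let $n\ge2$. If a single algorithm solves $\mathcal C_n(L)$ for every $L$, its expected length is unbounded over $\bigcup_L\mathcal C_n(L)$.

**Remark 4.6.** *(i) For known $L$, Theorems 3.2 and 4.5(a) show that the optimal worst-case expected length is $\Theta(nR)$. (ii) By (b), a Lipschitz-free length bound must grow with $L$. It can grow arbitrarily slowly, because the proof of Theorem 3.2(b) allows doubling to be replaced by any increasing unbounded sequence of guesses.*

## 5 Conclusions

Without the KL assumption, finite length is available to deterministic algorithms exactly when $n\le2$. In higher dimensions it requires both randomization and evaluations away from the trajectory. With both, it holds for every composite problem with bounded domain, and the optimal expected length is linear in the dimension.

# Appendix

Appendix A collects the tools. Appendices B and C prove the results of Sections 3 and 4, respectively.

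## A Technical Preliminaries and Relevant Lemmas

A *cell* is the image of $\mathbb B$ under a smooth embedding into $\mathbb R^n$. An *arc* is a smoothly embedded nondegenerate compact interval. We use four classical facts.

**Lemma A.1.**

**(a)** (Disc theorem; Palais, 1960; Hirsch, 1976, Chapter 8.) Any cell in $\operatorname{int}\mathbb B$ is the image of $\frac12\mathbb B$ under a diffeomorphism compactly supported in $\operatorname{int}\mathbb B$.

**(b)** (Hirsch, 1976, Chapter 2.) For $n\ge3$, every continuous map from a compact interval to $\mathbb R^n$ is a uniform limit of smooth embeddings.

**(c)** (Hirsch, 1976, Chapter 4.) Every neighborhood of an arc contains a cell whose interior contains the arc. Indeed, one can straighten a tubular neighborhood and take a thin ellipsoid.

**(d)** (Milne, 1980.) For $m\ge1$, there is a $1/m$-Hölder surjection $[0,1]\to[0,1]^m$.

**Lemma A.2.** *For every $\Lambda>0$ and $x\in\operatorname{dom}h$,*

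$$\big|m_z(x)-F(x)-\Lambda\|x-z\|^2\big|\le\tfrac L2\|x-z\|^2,\qquad\operatorname{dist}(0,\partial F(Tz))\le(L+2\Lambda)\|Tz-z\|.\tag{4}$$

*If $\Lambda\ge L$, the following also hold.*

**(a)** $F(Tz)+\frac\Lambda2\|Tz-z\|^2\le\varphi(z)\le F(x)+\frac{3\Lambda}2\|x-z\|^2$ for all $x,z$.

**(b)** $\varphi\le\varphi(z)$ on the segment $[z,Tz]$.

**(c)** $\varphi$ is $27\sqrt n\Lambda R$-Lipschitz on $[-3R,3R]^n$.

**(d)** If $z^i\to z$ and $\|Tz^i-z^i\|\to0$, then $z$ is critical.

*Proof.* The inequalities (4) follow from smoothness and the optimality condition for $Tz$. The first one gives (a).

We use the Bregman form of the envelope (Liu & Pong, 2017). The function $H\triangleq\Lambda\|\cdot\|^2-f$ is convex and $3\Lambda$-smooth. With $D(x,z)\triangleq H(x)-H(z)-\langle\nabla H(z),x-z\rangle$, we have $m_z(x)=F(x)+D(x,z)$, and hence

$$m_z(x)-m_v(x)=D(v,z)+\langle\nabla H(v)-\nabla H(z),x-v\rangle.\tag{5}$$

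**Part (b).** Take $x=Tz$ and $v\in[z,Tz]$. Both terms on the right of (5) are nonnegative, so $\varphi(v)\le m_v(Tz)\le\varphi(z)$.

**Part (c).** Take $x=Tv$. Then (5) gives $\varphi(z)-\varphi(v)\le3\Lambda\|z-v\|(\frac12\|z-v\|+\|Tv-v\|)$. Both distances in parentheses are at most $6\sqrt nR$.

**Part (d).** Apply (a) at $z^i$ and use lower semicontinuity. This yields $F(z)\le F(x)+\frac{3\Lambda}2\|x-z\|^2$ for all $x$, so $0$ is a Fréchet subgradient at $z$. ∎

Call $f\in C^\infty(\mathbb R^n)$ a *basin with bottom $E$* if, for some diffeomorphism $\Psi$ of $\mathbb R^n$,

$$E=\Psi(\mathbb B),\qquad f(\Psi(x))=\psi(\|x\|),$$

where $\psi$ is smooth, constant on $[0,1]$, and has $\psi'>0$ on $(1,\infty)$. The bottom is both the critical set and the set of minimizers of $f$.

**Lemma A.3.** *(Refinement.) Let $f$ be a basin with bottom $E$, let $U\supset E$ be open, and let $E'\subset\operatorname{int}E$ be a cell. There is $g\in C_c^\infty(U)$ such that $f+a\,g\circ\Theta^{-1}$ is a basin with bottom $\Theta(E')$, for every $a>0$ and every diffeomorphism $\Theta$ compactly supported in $\operatorname{int}E$.*

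*Proof.* By Lemma A.1(a), take $\Phi$ compactly supported in $\operatorname{int}\mathbb B$ with $\Phi(\frac12\mathbb B)=\Psi^{-1}(E')$. Choose $\kappa>1$ with $\Psi(\kappa\mathbb B)\subset U$. Let $\chi$ be smooth, constant on $[0,\frac12]$ and zero on $[\kappa,\infty)$, with $\chi'>0$ in between. Define $g$ by $g(\Psi\Phi x)=\chi(\|x\|)$.

Since $f$ is constant on $E$, we have $f\circ\Theta\Psi\Phi=f\circ\Psi$. Therefore

$$(f+a\,g\circ\Theta^{-1})(\Theta\Psi\Phi x)=(\psi+a\chi)(\|x\|).$$

This profile is constant on $[0,\frac12]$ and has positive derivative beyond. Rescaling $x$ completes the proof. ∎

**Lemma A.4.** *(Dragging.) For a segment $I=[\xi,\xi']$ and $w>0$, there is a diffeomorphism compactly supported in $I^w$ that maps $\xi+\frac w4\mathbb B$ onto $\xi'+\frac w4\mathbb B$. For fixed $w$, it and its inverse depend continuously on $(\xi,\xi')$ in every $C^k$ norm.*

*Proof.* Convolve the indicator of $I^{3w/4}$ with a mollifier of radius $w/8$, and call the result $\chi$. It equals one on $I^{w/2}$. Take the time-one flow of the vector field $\chi(x)(\xi'-\xi)$. ∎

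**Lemma A.5.** *(Evasion.) Let $n\ge2$, let $A$ be an arc, and let $Y$ be a random point. For almost every $\tau\in\mathbb R^n$, we have $\mathbb P(Y\in(A+\tau)^w)\to0$ as $w\downarrow0$.*

*Proof.* An arc is Lebesgue-null, so $\int\mathbb P(Y\in A+\tau)\,d\tau=0$ by Fubini's theorem. The sets $(A+\tau)^w$ decrease to $A+\tau$. ∎

## B Proof of Section 3

Throughout, $x^\star$ is a minimizer of $F$. It exists by Assumption 2.1.

### B.1 Proof of Lemma 3.1

**Part (a).** It suffices to show that $S_k(\Lambda)\ne\emptyset$ when $\Lambda\ge L$. Take a point of $Z_k$ within $r_k$ of $x^\star$. Its ancestor $z$ at level $j$ satisfies

$$\|z-x^\star\|\le r_k+\sum_{i=j}^{k-1}r_i\le2r_j.$$

Lemma A.2(a) gives

$$F^\star+\tfrac\Lambda2\|Tz-z\|^2\le\varphi(z)\le F^\star+6\Lambda r_j^2\le\min_{Z_j}\varphi+6\Lambda r_j^2.$$

Thus $\|Tz-z\|\le\sqrt{12}\,r_j$, and every node on this path survives.

**Part (b).** The values of $\Lambda$, the survivors and the weights do not depend on the random choices.

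First, the path after round $k$ is a Markov chain with transitions $\pi_k$. To see this by induction, condition on the new prefix through level $j-1$ and on whether it was wholly retained. If it was, and $j<k$, the old $z_j$ has law $\pi_{k-1}(\cdot|z_{j-1})$. Step 3 then gives the new $z_j$ the law $\min\{\pi_k,\pi_{k-1}\}+(\pi_k-\pi_{k-1})_+=\pi_k$. In all other cases, $z_j$ is sampled directly from $\pi_k$.

Second, applying (2) along the ancestors of one survivor gives, for the root,

$$1\ge u_k(0)\ge b^{-\sum_{j\le k}1/q_j}\ge b^{-1}.\tag{6}$$

Third, consider a round $k$ in which $\Lambda$ is unchanged. We have $u_k\le u_{k-1}$ on level $k-1$, and hence on all earlier levels. Put $\rho\triangleq u_k/u_{k-1}\in[0,1]$ wherever $u_{k-1}>0$. Along the old path, (2) yields

$$\mathbb E[\rho(z_j)^{q_j}\mid z_{j-1}]=\rho(z_{j-1})^{q_j}.$$

Because $q_j$ increases, monotonicity of $L^q$ norms gives

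$$\|\rho(z_j)\|_{L^{q_j}}=\|\rho(z_{j-1})\|_{L^{q_j}}\ge\|\rho(z_{j-1})\|_{L^{q_{j-1}}}\ge\dots\ge\rho(0).\tag{7}$$

If step 3 reaches level $j$, its retention probability is $\min\{1,(\rho(z_j)/\rho(z_{j-1}))^{q_j}\}\ge\rho(z_j)^{q_j}$. Therefore

$$\mathbb P(\text{switch at level }j\text{ in round }k)\le1-\mathbb E\rho(z_j)^{q_j}\overset{①}{\le}1-\rho(0)^{q_j}\overset{②}{\le}q_j\ln\frac{u_{k-1}(0)}{u_k(0)},$$

where step ① uses (7), and step ② uses $1-s\le-\ln s$. The logarithms telescope while $\Lambda$ is fixed. By (6), each value of $\Lambda$ contributes at most $q_j\ln b$. ∎

### B.2 Proof of Theorem 3.2

Let $z^k\in S_k(\Lambda)$ be the endpoint of the path in round $k$, so that $\|x^k-z^k\|\le4r_k$.

**Part (a).** We do not assume $\Lambda\ge L$ here. Some point of $Z_k$ lies within $r_k$ of $x^\star$, so (4) gives $\min_{Z_k}\varphi\le F^\star+(\Lambda+\frac L2)r_k^2$. Using (4) again and the definition of survivors,

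$$F(x^k)\le\varphi(z^k)+8Lr_k^2\le F^\star+(7\Lambda+\tfrac{17}2L)r_k^2\le F^\star+12\bar\Lambda r_k^2.$$

The stationarity residual is at most $4(L+2\Lambda)r_k\le10\bar\Lambda r_k$. The first $k$ rounds query $\sum_{j\le k}|Z_j|\le2(3\cdot2^k)^n$ points, which gives the stated cost.

**Part (b).** We have $\|x^k-x^{k-1}\|\le\|z^k-z^{k-1}\|+12r_k$. There are three cases.

- If $\Lambda$ changes, then $\|z^k-z^{k-1}\|\le2R$.
- If there is a switch at level $j$, both endpoints descend from one node at level $j-1$. Hence $\|z^k-z^{k-1}\|\le4r_{j-1}=8r_j$.
- Otherwise $z^k$ is a child of $z^{k-1}$, and $\|z^k-z^{k-1}\|\le2r_k$.

For $0<p\le1$, Lemma 3.1 now gives

$$\mathbb E\operatorname{Var}_p(x)\le\sum_{k\ge1}(14r_k)^p+(\nu-1)(2R)^p+\nu n\ln5\sum_{j\ge1}j(j+1)(8r_j)^p<\infty.$$

For $p=1$, the identity $\sum_jj(j+1)2^{-j}=8$ bounds this by $(14+2(\nu-1)+64\nu n\ln5)R\le120\nu nR$. For $p>1$, use $\operatorname{Var}_p\le(2R)^{p-1}\operatorname{Var}_1$.

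**Part (c).** By (b), the sequence is almost surely Cauchy. By (a) and lower semicontinuity, its limit minimizes $F$. ∎

### B.3 Proof of Theorem 3.4

First, we show that the algorithm maintains

$$\bar z\in B,\qquad\varphi(\bar z)\le c<\min_{\partial B}\varphi.\tag{8}$$

Initially, Lemma A.2(a) gives $\varphi(0)\le F^\star+\frac32LR^2$ and $\varphi\ge F^\star+2LR^2$ on $\partial B$. Step 3 preserves (8), since $\varphi(Tz)\le F(Tz)\le c'$.

Let $\beta>0$ be the value of $\min_{\partial B}\varphi-c$ at the start of a sweep. By Lemma A.2(b),

$$z\in B\ \text{ and }\ \varphi(z)<\min_{\partial B}\varphi\quad\Longrightarrow\quad Tz\in B.\tag{9}$$

After step 3, we consequently have

$$\varphi(z)-c\ge\min\{\beta,\tfrac L2\|Tz-z\|^2\}>0.\tag{10}$$

By (3), the part of $\gamma$ skipped in step 4 lies within $(\varphi(z)-c)/(2G)$ of $z$. By Lemma A.2(c), $\varphi>c$ there. Since $c$ never increases, a completed sweep certifies $\min_\Gamma\varphi>c$. Halving the box thus preserves (8).

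Second, we prove convergence by considering three cases.

- If $Tz=z$ occurs, then $z$ is critical by (4).
- If a sweep never ends, then $s$ increases to a limit. The iterates converge, and the increments of $s$ tend to zero. By (10), $\|Tz-z\|\to0$, so Lemma A.2(d) applies.
- If every sweep ends, the boxes shrink to a point, which is the limit of both the iterates and the pivots. By (8) and (9), $\|T\bar z-\bar z\|\le\operatorname{diam}B\to0$, so Lemma A.2(d) applies again.

Finally, let $m=n-1$. Since $s$ increases during a sweep, (3) bounds $\operatorname{Var}_m^{1/m}$ over that sweep by $C_n\operatorname{diam}B$. The jump to the next sweep is at most $\operatorname{diam}B$, and the first step is at most the initial diameter. By Minkowski's inequality, $\operatorname{Var}_m^{1/m}$ is subadditive under concatenation. The diameter halves every $n$ sweeps, so summing proves the bound. ∎

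## C Proof of Section 4

### C.1 Initial Theoretical Analysis

Fix a radial basin $f_{\rm init}$ with bottom $\frac34\mathbb B$ and $\|\nabla^2f_{\rm init}\|\le\frac12$. A *state* is a triple $(f,E,U)$ in which $f$ is a basin with bottom $E$, $f=f_{\rm init}$ outside $\frac78\mathbb B$, and $U$ is open with $E\subset U\subset\frac78\mathbb B$. The initial state is $(f_{\rm init},\frac34\mathbb B,\operatorname{int}\frac78\mathbb B)$.

A *move* applies Lemma A.3 and passes to

$$(f+a\,g\circ\Theta^{-1},\ \Theta(E'),\ U'),\qquad\Theta(E')\subset U'\subset\operatorname{int}E.$$

Unless stated otherwise, $\Theta$ is the identity. In the $i$-th move, we take $a$ so small that all derivatives of the increment of order at most $i+1$ have norm at most $2^{-i-1}$.

**Lemma C.1.** *Along an infinite sequence of moves, the functions converge to some $f_\infty\in\mathcal C_n(L)$ with $L<\infty$. If the sequence starts from the initial state, then $f_\infty$ and all intermediate functions belong to $\mathcal C_n(1)$. The critical set of $f_\infty+h$ is the intersection of the bottoms. For every state $(f,E,U)$ in the sequence, $f_\infty$ and $f$ give the same oracle answers outside $U$.*

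*Proof.* The increments are summable in every $C^k$ norm, and their Hessian norms sum to at most $\frac12$. All increments after the state $(f,E,U)$ are supported in $U$, which proves the last claim.

Outside $E$, the limit agrees with the function of the next state, whose gradient does not vanish there. On the unit sphere the gradient points outward, so the constraint creates no critical point. Finally, a point in every bottom minimizes every function in the sequence, and hence minimizes the limit. ∎

Fix an algorithm. A *position* consists of a state $(f,E,U)$, a time $t$, and an event $\Omega$ on which the first $t$ queries of the run on $f$ lie outside $U$. On $\Omega$, no later move changes $x^0,\dots,x^t$. Initially $t=0$ and $\Omega$ is the whole probability space.

A state *$\delta$-carries* a continuous curve $c:I\to\mathbb R^n$ if there is a smooth embedding $\tilde c:I\to\operatorname{int}E$ with $\max_I\|\tilde c-c\|<\delta$. It then also $\delta$-carries the restriction of $c$ to any nondegenerate compact subinterval. For $n\ge3$, a state $\delta$-carries every curve in $\operatorname{int}E$, by Lemma A.1(b).

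**Lemma C.2.** *(Waiting.) Let $n\ge2$ and $\eta>0$. Suppose that a position $\delta$-carries $c$, and that the iterates converge almost surely to a critical point on every limit of moves from its state. Then finitely many moves lead to a position with time $t'>t$, bottom $E'$ and event $\Omega'\subset\Omega$ that still $\delta$-carries $c$, and*

$$\mathbb P(\Omega\setminus\Omega')\le\eta,\qquad E'\subset c(I)^\delta,\qquad x^{t'}\in c(I)^\delta\ \text{ on }\Omega'.$$

*Proof.* We first construct positions at all times $s=t+1,t+2,\dots$. Given the position at time $s-1$, let $y^s$ be the $s$-th query in the run on its function. By Lemma A.5, a small translate of the carried arc, still uniformly within $\delta$ of $c$, has an open neighborhood

$$U_s\subset\operatorname{int}E_{s-1}\cap c(I)^\delta\quad\text{with}\quad\mathbb P(y^s\in U_s)\le2^{-(s-t)-1}\eta.$$

By Lemma A.1(c), choose a cell $E_s\subset U_s$ containing this translate in its interior, and move to $(E_s,U_s)$. On $\Omega_{s-1}$, the move leaves the first $s-1$ answers unchanged, and hence also the first $s$ queries. Thus $\Omega_s\triangleq\Omega_{s-1}\cap\{y^s\notin U_s\}$ defines a position at time $s$.

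By Lemma C.1, all critical points of the limit instance lie in the open set $c(I)^\delta$. For some $t'>t$, the run on that instance therefore has $\mathbb P(x^{t'}\notin c(I)^\delta)\le\eta/2$. On $\Omega_{t'}$, this iterate is already determined by the position at time $t'$. Discard all later moves, and set $\Omega'=\Omega_{t'}\cap\{x^{t'}\in c(I)^\delta\}$. ∎

We also put $p_i\triangleq n-1-1/i$. For any sequence,

$$\operatorname{Var}_{p_i}\ge i\ \text{ for all large }i\quad\Longrightarrow\quad\operatorname{Var}_p=\infty\ \text{ for all }0<p<n-1.\tag{11}$$

Indeed, if $\operatorname{Var}_p<\infty$, the sequence has finite diameter $d$, and $\operatorname{Var}_{p_i}\le\max\{1,d\}^n\operatorname{Var}_p$ once $p_i\ge p$.

### C.2 Proof of Theorem 4.2

We need two facts about the grid graph $\{1,\dots,M\}^n$.

First, *after at most $M^{n-1}/(4n)$ vertices are deleted, one component still contains at least $\frac34M^n$ vertices.* Join two independent uniform vertices by changing their coordinates in order. The route uses $n$ axis-parallel lines, each uniformly distributed among the $M^{n-1}$ lines of its direction. With probability at least $\frac34$, none of these lines contains a deleted vertex. If $\lambda_j$ are the component sizes divided by $M^n$, then $\frac34\le\sum_j\lambda_j^2\le\max_j\lambda_j$. As deletions accumulate, these large components are nested, because any two of them intersect.

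Second, *every connected vertex set $S$ with $|S|\ge2$ has a walk $W(S)$ within $S$ that contains $W(S')$ as a consecutive subwalk, for every connected $S'\subset S$ with $|S'|\ge2$.* For $|S|=2$, take the edge. For larger $S$, concatenate the walks of all such proper subsets, joining them by paths in $S$.

We now construct the instance in phases $i=1,2,\dots$, starting from the initial position. We always apply Lemma C.2 with $\eta=\frac12$. Since the algorithm is deterministic, $\Omega$ remains the whole space.

In phase $i$, choose a cube of side $\ell\le1/i$ in the interior of the current bottom. Place the grid in it with spacing $w=\ell/M$, and let $K\triangleq\lfloor M^{n-1}/(4n5^n)\rfloor$. Since $p_i<n-1$, we can take $M$ so large that

$$(K-1)w^{p_i}\ge i.$$

Let $S$ be the whole grid. The state $(w/2)$-carries the polygonal curve $W(S)$. Repeat the following steps $K$ times.

1. Apply Lemma C.2 to obtain an iterate $x$ within $w/2$ of $W(S)$.
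2. Delete all grid vertices within distance $2w$ of $x$. There are at most $5^n$ of them.
3. Replace $S$ by the new large component $S'$, and restrict the carried curve to the subwalk $W(S')$.

The next iterate obtained in step 1 is within $w$ of a vertex of $S'$, and every such vertex is farther than $2w$ from $x$. Consecutive selected iterates are therefore more than $w$ apart. Later moves do not change them.

Let $f_\infty\in\mathcal C_n(1)$ be the limit over all phases. Its run has $\operatorname{Var}_{p_i}(x)\ge i$ for every $i$, so (11) applies. The diameters of the bottoms tend to zero, so the critical point is unique. ∎

### C.3 Proof of Theorem 4.3

We make one move in each stage $i=1,2,\dots$. Let $(f,E,U)$ be the current state, and write $p=p_i$. Call a query *affordable* if the query sequence up to and including it has $\operatorname{Var}_p\le i$. We will choose the move so that

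$$\mathbb P(\text{some affordable query lies in }U')\le2^{-i}.\tag{12}$$

First, we draw a path. Choose $\xi_0$ and $r>0$ with $\xi_0+2r\mathbb B\subset\operatorname{int}E$. Let $\xi_1,\xi_2,\dots$ be independent uniform points of $\xi_0+r\mathbb B$, and put $I_l\triangleq[\xi_{l-1},\xi_l]$. The distances $\operatorname{dist}(I_{4j-2},I_{4j})$ are independent and identically distributed, and exceed some $2d>0$ with positive probability. Fix $K$ so large that, with probability at least $1-2^{-i-1}$,

$$\#\{j\le K/4:\ \operatorname{dist}(I_{4j-2},I_{4j})>2d\}>i\,d^{-p}.\tag{13}$$

Second, for every fixed point $y$ and every $l\ge2$,

$$\mathbb P(\operatorname{dist}(y,I_l)<2w)\le Cw^{n-1},\tag{14}$$

where $C$ depends only on $n$ and $r$. To prove this, condition on $\xi_{l-1}$ and put $s=\|y-\xi_{l-1}\|$. The event forces $\xi_l$ to lie within $4rw/s$ of the line through $\xi_{l-1}$ and $y$. Its conditional probability is thus $\mathcal O((w/s)^{n-1})$, and $\mathbb Es^{-(n-1)}$ is bounded uniformly in $y$.

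Since $p<n-1$, we can now fix $0<w<\min\{r,d/2,1/i\}$ with

$$K^2(1+iw^{-p})Cw^{n-1}\le2^{-i-1}.\tag{15}$$

Third, we drag the bottom along the path. Take $g$ from Lemma A.3 with $E'=\xi_0+\frac w4\mathbb B$, and take $\Theta_l$ from Lemma A.4 for the segment $I_l$. Define

$$f^{(l)}\triangleq f+a\,g\circ(\Theta_l\cdots\Theta_1)^{-1},\qquad0\le l\le K.$$

By compactness, a single $a>0$ is small enough for all paths. The function $f^{(l)}$ depends only on $\xi_0,\dots,\xi_l$. It gives the same answers as $f^{(K)}$ outside $I_{l+1}^w\cup\dots\cup I_K^w$.

Let $Y_l$ be the set of affordable queries in the run on $f^{(l)}$. It is covered by at most $1+iw^{-p}$ closed balls of radius $w$: start a new ball whenever a query is farther than $w$ from the latest center. For $l'\ge l+2$, these centers are independent of $I_{l'}$. By (14) and (15), with probability at least $1-2^{-i-1}$,

$$Y_l\cap I_{l'}^w=\emptyset\qquad\text{whenever }l+2\le l'\le K.\tag{16}$$

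Suppose that (13) and (16) hold, and that the run on $f^{(K)}$ has an affordable query in $I_K^w$. Let $t_l$ be the first time it queries $I_l^w\cup\dots\cup I_K^w$. Its queries through time $t_l$ agree with those of the run on $f^{(l-1)}$, so $y^{t_l}\in Y_{l-1}$. By (16), $y^{t_l}$ lies in $I_l^w$ and in no later tube. Hence $t_1<\dots<t_K$. By (13) and $2w<d$, the variation through time $t_K$ exceeds $i$, which is a contradiction.

By Fubini's theorem, we can therefore fix a path for which an affordable query in $I_K^w$ has probability at most $2^{-i}$ over the seed. Move to $f^{(K)}$, with bottom $\xi_K+\frac w4\mathbb B$ and $U'=\{\xi_K\}^w\subset I_K^w$. This proves (12).

Finally, let $f_\infty$ be the limit over all stages. It has a unique critical point $x^\star$, which lies in every set $U'$. Later moves do not alter the queries up to and including the first one in $U'$, so (12) also holds for $f_\infty$. If $y^t\to x^\star$, the queries enter every $U'$. By the Borel-Cantelli lemma, almost surely on this event, $\operatorname{Var}_{p_i}(y)>i$ for all large $i$. Now apply (11). ∎

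### C.4 Proof of Theorem 4.5

**Part (a).** The instance $f(x)=\frac12\|x-\frac12e_1\|^2$ forces length at least $\frac12$, which settles $n\le5000$.

For larger $n$, put $K=\lfloor n/256\rfloor$. There are unit vectors $v_1,\dots,v_{2^K}$ with $|\langle v_j,v_l\rangle|\le\frac18$ for $j\ne l$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $2^K(2^K-1)e^{-n/128}<1$.

Suppose that $v\in[v_j,v_{j+1}]$ and $v'\in[v_l,v_{l+1}]$, where the four indices are distinct. Then $\|v\|^2,\|v'\|^2\ge\frac7{16}$ and $\langle v,v'\rangle\le\frac18$, so $\|v-v'\|\ge\frac34$. Consider the polygon through $v_1/2,\dots,v_{2^K}/2$. Its subpolygons on disjoint blocks of consecutive vertices are thus at least $\frac38$ apart.

The initial state $\frac1{16}$-carries this polygon. Apply Lemma C.2 a total of $K$ times with $\eta=1/(4K)$, halving the block of vertices between applications as follows. Let $x$ be the iterate just obtained. The two events

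$$\Omega\cap\{\operatorname{dist}(x,\text{first half})<\tfrac3{16}\},\qquad\Omega\cap\{\operatorname{dist}(x,\text{second half})<\tfrac3{16}\}$$

are disjoint. Keep a half whose event has probability at most $\frac12$.

The final event $\Omega$ has probability at least $\frac34$. On it, the iterate obtained after each halving is within $\frac1{16}$ of the retained half. In the run on the final function, each of the $K-1$ halvings therefore forces a movement of at least $\frac18$ with probability at least $\frac14$. Hence

$$\mathbb E\operatorname{Var}_1(x)\ge\frac{K-1}{32}\ge\frac n{8192}-\frac1{16}\ge10^{-4}n.$$

**Part (b).** Let $V_\pm$ be the open balls of radius $\frac18$ around $\pm\frac12e_1$. Fix $K$, and put $\eta=1/(4K)$.

Suppose that the interior of the current bottom meets $V_+$. Apply Lemma C.2 to a short segment in this intersection, with $\delta$ small. We obtain a position with $E\subset V_+$ and $x^t\in V_+$ on $\Omega$.

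By Lemma A.5, there are a segment $I=[\xi,\xi']$ from $\operatorname{int}E$ to $V_-$ and $0<w<\frac14$ such that $\xi+\frac w4\mathbb B\subset\operatorname{int}E$ and the first $t$ queries meet $I^w$ with probability at most $\eta$. Remove that event from $\Omega$. Make a move to the bottom $\xi+\frac w4\mathbb B$. Then replace $f$ by $f\circ\Theta^{-1}$, with $\Theta$ from Lemma A.4, and set $U=\{\xi'\}^w$.

The new function is a basin with bounded Hessian, and the interior of its bottom meets $V_-$. On $\Omega$, the first $t$ answers are unchanged, so we again have a position. The smoothness constant may have increased, but Lemma C.2 still applies because the algorithm solves every class $\mathcal C_n(L)$.

Perform this construction $K$ times, alternating the roles of $V_+$ and $V_-$. With probability at least $\frac12$, the iterates cross between the two balls $K-1$ times. The expected length is thus at least $\frac38(K-1)$, and $K$ is arbitrary. ∎
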